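\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Diagonal dominance thresholds for amplitude-independent stability of averaged generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how strongly players may interact when they seek a variational generalized Nash equilibrium by extremum seeking with uncoordinated dither amplitudes. We consider $N$ players with scalar strategies, one coupled equality constraint, no local constraints and a bounded ratio of own curvatures. We analyze the average dynamics for arbitrary bounded constant amplitudes, where zero amplitude makes a player stubborn. Let $\rho$ be the row dominance ratio, so that strict diagonal dominance means $\rho<1$. For quadratic games we determine the exact threshold for $\rho$, uniform in $N$. For equal curvatures it lies between $\sqrt2-1$ and $0.493$. Nonlinear time-invariant interactions also admit a positive threshold independent of $N$. For time-varying interactions with a constant equilibrium, the threshold is instead $\Theta(1/\sqrt{\log N})$. The counterexamples defeat every finite-dimensional linear time-invariant multiplier law with the correct steady states. The positive results use one distributed law, whose gains depend on $N$ and the graph. Guarantees based on monotonicity cover these classes only for $\rho=O(1/\sqrt N)$.
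\end{abstract}

\section{Introduction}
Agents that share a resource, such as producers serving a fixed demand, play a game with a coupled constraint. The usual target is the variational generalized Nash equilibrium (GNE), at which all agents face the same multiplier. If the agents can only measure their costs, extremum seeking control (ESC) supplies the missing gradients.

Convergence proofs mostly rest on one of two hypotheses. The first is monotonicity of the pseudo-gradient. It is compatible with coupled constraints and underlies model-based \cite{BG}, ESC-based \cite{KG} and sampling-based \cite{TK} algorithms. The second is row diagonal dominance, which bounds the total influence of the others on each player. It allows one player to influence arbitrarily many others. It has been used for ESC in \cite{FKB} and for network games in \cite{PO}, in both cases on product strategy sets. Non-monotone quadratic games with coupled constraints are treated in \cite{TH} through a reformulation of the KKT conditions, which departs from gradient play.

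Xiao, Cai and Wei \cite{XCW} combined diagonal dominance with a coupled equality constraint. Their Theorems 2 and 3 assert convergence, under gain conditions, for strictly diagonally dominant quadratic games with or without stubborn players. In their scheme each player adapts its own dither amplitude $a_i$, and its learning rate is proportional to $a_i^2$. The analysis freezes the amplitudes and averages. Since nobody coordinates the amplitudes, one wants the resulting system to be stable for all of them. This includes $a_i=0$, which makes player $i$ stubborn.

Strict dominance is too weak for this purpose, since the variational equilibrium may not even exist (Section V). We ask how much dominance is needed if the multiplier law may be redesigned. Table \ref{tab} gives the answer in terms of the dominance ratio $\rho$.

\begin{table}[h]
\caption{Dominance ratios for amplitude-independent stability of the average system (equal curvatures, large $N$)}
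\label{tab}
\centering
\begin{tabular}{l|ccc}
\hline
interactions & covered by monotonicity & achieved here & counterexamples at\\
\hline
linear, time-invariant & $O(N^{-1/2})$ & $\rho<\rho^*$ & every $\rho>\rho^*$\\
nonlinear, time-invariant & $O(N^{-1/2})$ & $\rho\le 1/17$ & every $\rho>\rho^*$\\
time-varying, constant equilibrium & $O(N^{-1/2})$ & $\rho\le 1/(7\sqrt{\ln N})$ & $\rho=41/\sqrt{\ln N}$\\
\hline
\end{tabular}
\end{table}

All results concern scalar strategies, one equality constraint and constant amplitudes. The counterexamples apply to the \emph{exact} multiplier laws of Definition \ref{def}, that is, to all finite-dimensional linear time-invariant laws with the correct steady states, including centralized ones. The contributions are as follows.

1) We add a lead term to the multiplier law of \cite{XCW}. With no further communication, it gives global exponential stability up to a dominance ratio independent of $N$, even for nonlinear time-invariant interactions.

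2) For time-varying interactions with a constant equilibrium, the threshold has order $1/\sqrt{\log N}$. In particular, with enough players, arbitrarily weak periodic interactions can destabilize any exact law.

3) For time-invariant quadratic games we identify the exact $N$-independent threshold $\rho^*$ by an angle condition on a planar set. For equal curvatures, $\sqrt2-1\le\rho^*<0.493$.

Several tools are borrowed. Stability under arbitrary detuning of individual loops is a classical requirement in decentralized control \cite{CM}, and lead terms in primal-dual dynamics appear in \cite{YHYF}. Theorem \ref{th1} adapts the proof of maximal H\"older regularity for analytic semigroups \cite{Lun}. Theorem \ref{th2} uses Riesz products, the maximal inequality of \cite{HL} and the reverse $L\log L$ argument of \cite{Gun}.

Section II formulates the problem. Section III treats general interactions, and Section IV treats quadratic games. Section V gives examples, and Section VI concludes.

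\section{Problem Formulation}
\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and their induced matrix norms. The all-ones vector is $\one$, the imaginary unit is $\jj$, and $v^{\mathsf H}$ is the conjugate transpose. Signals on $[0,\infty)$ are extended by zero to negative times. For such a signal $y$, let
\[
\|y\|_T=\Big(\int_{-\infty}^T\|y(t)\|_\infty^2\,dt\Big)^{1/2},\qquad
[y]_T=\sup_{\tau>0}\frac{\|y-y(\cdot-\tau)\|_T}{\sqrt\tau}.
\]
The $N\ge2$ players communicate over a connected undirected graph with Laplacian $L$, whose smallest positive eigenvalue is $\lambda_2$.

\subsection{Problem Formulation}
Player $i$ chooses $x_i\in\mathbb R$ and has cost $J_i(t,x)$. The coupled constraint is $\one^\top x=\one^\top d$.

\begin{assumption}\label{as}
There are constants $c_i\in[1,\kappa]$ and a continuous map $f$ such that
\[
\nabla_{x_i}J_i(t,x)=c_i\big(x_i-f_i(t,x)\big),\qquad
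\|f(t,x)-f(t,y)\|_\infty\le\rho\|x-y\|_\infty .
\]
\end{assumption}

For a quadratic game with pseudo-gradient $Dx+b$, take $c_i=D_{ii}$ and $\rho=\max_i\sum_{j\ne i}|D_{ij}|/D_{ii}$. Strict diagonal dominance is then $\rho<1$. In all our counterexamples $f_i$ is affine and independent of $x_i$, so $J_i=c_i(x_i^2/2-x_if_i)$ is a quadratic cost of this kind.

With frozen amplitudes, the strategy update of \cite{XCW} is
\begin{equation}\label{esc}
x_i=\hat x_i+a_i\sin\omega_it,\qquad
\dot{\hat x}_i=-k_iJ_ia_i\sin\omega_it-q_i\nu_i,\qquad q_i=k_ia_i^2/2,
\end{equation}
where $\nu_i$ is the multiplier applied by player $i$. We study the associated average system
\begin{equation}\label{avg}
\dot x_i=-q_i\big(\nabla_{x_i}J_i(t,x)+\nu_i\big),\qquad q\in[0,1]^N\setminus\{0\}.
\end{equation}
It is the exact average for time-invariant quadratic costs and distinct frequencies, and the leading-order model otherwise. In \cite{XCW}, $\nu=\mu$, where
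\begin{equation}\label{net}
\dot\mu=x-d-\alpha L\mu-z,\qquad \dot z=\alpha L\mu,\qquad \one^\top z=0 .
\end{equation}
Player $i$ is \emph{active} if $q_i>0$ and \emph{stubborn} otherwise. Stubborn players still take part in \eqref{net}. The \emph{equilibrium} is the pair $(x^*,\bar\mu)$ with
\begin{equation}\label{kkt}
\nabla_{x_i}J_i(t,x^*)+\bar\mu=0\ \ (i\text{ active}),\qquad
x_i^*=x_i(0)\ \ (i\text{ stubborn}),\qquad \one^\top x^*=\one^\top d .
\end{equation}

\begin{lemma}\label{exist}
Under Assumption \ref{as} with $\rho<1/(1+\kappa)$, \eqref{kkt} has a unique solution for each $t$.
\end{lemma}

Proof: For active $i$, $x_i=f_i-\bar\mu/c_i$. The constraint gives $\bar\mu=(\sum f_j+\mathrm{const})/\sum c_j^{-1}$, with sums over active players. The resulting fixed-point map has Lipschitz constant at most $\rho(1+\kappa)$ in the maximum norm. $\hfill\blacksquare$

\begin{definition}\label{def}
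A finite-dimensional multiplier law
\[
\dot\xi=A_1\xi+A_2(x-d),\qquad \nu=A_3\xi+A_4(x-d)
\]
is \emph{exact} if $(x,\xi)\mapsto(x,\nu)$ maps its steady states bijectively onto $\{x:\one^\top x=\one^\top d\}\times\mathbb R\one$.
\end{definition}

Thus an exact law can rest precisely when the constraint holds and the multipliers agree. The law \eqref{net} with $\nu=\mu$ is exact, since its steady states are given by $\mu\in\mathbb R\one$ and $z=x-d\perp\one$.

Suppose that the equilibrium is constant in time. Put $e=x-x^*$, $Q=\diag(q)$ and $C=\diag(c)$, and measure $\nu$ and the multiplier states from their equilibrium values. Then
\begin{equation}\label{err}
\dot e=-Q\big(C(e-w)+\nu\big),\qquad w=f(t,x^*+e)-f(t,x^*).
\end{equation}
Stability always refers to the subspace on which the stubborn components of $e$ vanish. Convergence rates may depend on $q$.

\section{Main results}
We keep \eqref{net} and let each player apply
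\begin{equation}\label{lead}
\nu_i=\eta(\mu_i+\dot\mu_i),\qquad \eta>0 .
\end{equation}
Player $i$ already computes $\dot\mu_i$, so no differentiation is needed. This law is also exact. Its tuning enters through
\begin{equation}\label{eps}
\varepsilon=N\Big(\kappa\sqrt{2/\eta}+\frac{3\kappa^3\eta}{\alpha\lambda_2}\Big),
\end{equation}
which is made small by choosing first $\eta$ and then $\alpha$ large. The choice does not involve $q$.

\subsection{Comparison with an Ideal Multiplier}
Regard $w$ in \eqref{err} as an input. In the \emph{ideal system}, $\nu=-p\one$, where the scalar $p(t)$ keeps $\one^\top e=0$. Then $\dot e=-M(e-w)$ with $M=(Q-qq^\top/\one^\top q)C$. The impulse response is $h(t)=M\exp(-tM)$. It decays exponentially because $M$ is similar to a symmetric positive semidefinite matrix.

Let $g_i(s)=q_ic_i/(s+q_ic_i)$, with $g_i\equiv0$ for stubborn players. The Laplace transforms satisfy
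\begin{equation}\label{lap}
\hat e_i=g_i(\hat w_i+\hat p/c_i),\qquad \hat p=-\frac{g^\top\hat w}{\one^\top C^{-1}g}.
\end{equation}
Hence the transfer matrix is
\begin{equation}\label{H}
H=\diag(g)-\frac{C^{-1}g\,g^\top}{\one^\top C^{-1}g}.
\end{equation}

\begin{lemma}\label{ideal}
For all $t>0$,
\[
\|h(t)\|_\infty\le\frac{2.31\kappa}{t},\qquad
\|\dot h(t)\|_\infty\le\frac{3.26\kappa}{t^2},\qquad
\Big\|\int_0^th\Big\|_\infty\le1+\kappa .
\]
\end{lemma}

Proof: Let $s\neq0$ and $|\arg s|=\vartheta\in[\pi/2,\pi)$. Then $|g_i|\le1/\sin\vartheta$, and the nonzero $g_i$ have arguments between $0$ and $-\arg s$. Projecting onto the bisector of this sector gives
\begin{equation}\label{sector}
|\one^\top C^{-1}g|\ge\cos\frac\vartheta2\,\sum_i\frac{|g_i|}{c_i},\qquad
\|H(s)\|_\infty\le\Big(1+\frac{\kappa}{\cos(\vartheta/2)}\Big)\max_i|g_i| .
\end{equation}
For $\vartheta=3\pi/4$ this yields $\|H(s)\|_\infty\le5.11\kappa$. The matrix $H$ is strictly proper with negative real poles, so the inverse Laplace transform can be taken along the rays $\arg s=\pm3\pi/4$. For $k=0,1$,
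\[
\|h^{(k)}(t)\|_\infty\le\frac{5.11\kappa}{\pi}\int_0^\infty r^k\exp(-rt/\sqrt2)\,dr ,
\]
which proves the first two bounds.

The matrix $CMC^{-1}$ has zero row sums and nonpositive off-diagonal entries. Thus $C\exp(-tM)C^{-1}$ is stochastic and $\|\exp(-tM)\|_\infty\le\kappa$. The last bound follows from $\int_0^th=I-\exp(-tM)$. $\hfill\blacksquare$

\begin{lemma}\label{real}
For every $q\in[0,1]^N\setminus\{0\}$, the linear system \eqref{net}, \eqref{err}, \eqref{lead} with input $w$ is exponentially stable. Its transfer matrix $\tilde H$ from $w$ to $e$ satisfies $\|\tilde H(\jj\omega)-H(\jj\omega)\|\le\varepsilon/\sqrt N$ for all $\omega$.
\end{lemma}

Proof: Consider signals proportional to $\exp(st)$, with $\re s\ge0$ and $s\ne0$. Then
\[
\nu=R\,e,\qquad R=\eta\Big(\frac{s}{s+1}I+\frac\alpha sL\Big)^{-1}.
\]
The matrix $R$ is normal, and its eigenvalues have positive real parts. For active $i$, $(s/q_i+c_i)e_i+\nu_i=c_iw_i$. Multiplying by $\bar e_i$ and summing gives
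\begin{equation}\label{energy}
\|e\|^2+\re(e^{\mathsf H}R\,e)\le\kappa\|e\|\|w\|.
\end{equation}
If $w=0$, then $e=0$, and hence $\mu=z=0$. For $s=0$ and $w=0$, we have $\mu=m\one$, $z=e$, and $e_i=-\eta m/c_i$ for active $i$. Then $\one^\top z=0$ forces $m=0$. This proves stability.

Now let $s=\jj\omega\ne0$ and $\|w\|=1$. The eigenvalue of $R$ on $\one$ has real part $\eta$. So \eqref{energy} gives $\|e\|\le\kappa$ and $|\one^\top e|\le\kappa\sqrt{N/\eta}$. The other eigenvalues are $\eta(s+1)s/(s^2+\alpha\lambda(s+1))$ with $\lambda\ge\lambda_2$, and the denominator has imaginary part $\alpha\lambda\omega$. Therefore $\nu=m\one+u$ with $\|u\|\le\kappa\eta|s+1|/(\alpha\lambda_2)$.

Eliminating $m$ from $e_i=g_i(w_i-u_i/c_i-m/c_i)$ yields
\[
e-Hw=(\one^\top e)\frac{C^{-1}g}{\one^\top C^{-1}g}-HC^{-1}u .
\]
By \eqref{sector} with $\vartheta=\pi/2$, the first term has norm at most $\kappa\sqrt{2N/\eta}$. Since $q_i\le1$, we have $|g_i|\le\kappa/|s+1|$, so $\|H\|\le\sqrt N\|H\|_\infty\le3\kappa^2\sqrt N/|s+1|$. The second term thus has norm at most $3\kappa^3\sqrt N\eta/(\alpha\lambda_2)$. The case $\omega=0$ follows by continuity. $\hfill\blacksquare$

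Let $\zeta$ be the full error state. By Lemma \ref{real}, Parseval's identity and causality,
\begin{equation}\label{split}
e=e^0+h*w+\Delta w,\qquad \|\Delta y\|_T\le\varepsilon\|y\|_T\ \text{ for all }y .
\end{equation}
Here $e^0$ is the exponentially decaying free response, and $\Delta$ is a causal convolution operator.

\begin{lemma}\label{ges}
Suppose that every solution of the closed loop \eqref{net}, \eqref{err}, \eqref{lead} satisfies $\sup_T\|e\|_T\le b\|\zeta(0)\|$, with $b$ independent of the solution and of the time origin. Then the equilibrium is globally exponentially stable.
\end{lemma}

Proof: We have $\|w\|_T\le\rho b\|\zeta(0)\|$. By Lemma \ref{real}, both $\sup_t\|\zeta(t)\|$ and $\|\zeta\|_{L^2}$ are at most $b'\|\zeta(0)\|$ for some $b'$. Hence some $t\in[0,T]$ has $\|\zeta(t)\|\le b'\|\zeta(0)\|/\sqrt T$. Restarting there gives $\|\zeta(T)\|\le b'^2\|\zeta(0)\|/\sqrt T$. Take $T=4b'^4$ and iterate. $\hfill\blacksquare$

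For the counterexamples we use the fact that slow players experience every exact law as the ideal one. Fix an exact law and a vector $q$ with positive entries. Use the gains $\delta q$, and let $w=Be+\hat w\exp(\delta\lambda t)$. Then $(e,\xi)=(v,\chi)\exp(\delta\lambda t)$ is a solution if and only if
\begin{equation}\label{pencil}
\Pi(\lambda,\delta)\begin{bmatrix}v\\ \chi\end{bmatrix}=\begin{bmatrix}C\hat w\\0\end{bmatrix},\qquad
\Pi(\lambda,\delta)=\begin{bmatrix}\lambda Q^{-1}+C(I-B)+A_4&A_3\\-A_2&\delta\lambda I-A_1\end{bmatrix}.
\end{equation}
By Definition \ref{def}, the solutions of \eqref{pencil} at $\delta=0$ correspond one to one, with the same $v$, to the solutions $(v,p)$ of
\begin{equation}\label{limit}
\big(\lambda Q^{-1}+C(I-B)\big)v-p\one=C\hat w,\qquad \one^\top v=0 .
\end{equation}

\subsection{Time-Invariant Interactions}
The bound $\|h(t)\|_\infty=O(1/t)$ is not integrable. We therefore apply the small-gain argument to increments of the signals.

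\begin{theorem}\label{th1}
Let Assumption \ref{as} hold with $f$ independent of $t$ and $\rho\le1/(17\kappa)$, and let $\varepsilon<0.1$. Then, for every $q\in[0,1]^N\setminus\{0\}$ and all stubborn strategies, the equilibrium of \eqref{avg}, \eqref{net}, \eqref{lead} is globally exponentially stable.
\end{theorem}

Proof: Since $f$ does not depend on $t$, we have $[w]_T\le\rho[e]_T$. The number $[e]_T$ is finite because $e$ is Lipschitz on $[0,T]$ and has only one jump, at $0$. For the same reason, and by exponential decay, $[e^0]_T=O(\|\zeta(0)\|)$ uniformly in $T$.

For $y=h*w$ and $\tau>0$,
\begin{align*}
y(t)-y(t-\tau)={}&\int_0^\tau h(u)\big(w(t-u)-w(t)\big)du+\Big(\int_0^\tau h\Big)\big(w(t)-w(t-\tau)\big)\\
&+\int_0^\infty\big(h(u+\tau)-h(u)\big)\big(w(t-\tau-u)-w(t-\tau)\big)du .
\end{align*}
By Lemma \ref{ideal} and Minkowski's inequality, $\|y-y(\cdot-\tau)\|_T$ is at most
\[
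\kappa[w]_T\Big(2.31\int_0^\tau\frac{du}{\sqrt u}+2\sqrt\tau+3.26\int_0^\infty\frac{\tau\,du}{\sqrt u\,(u+\tau)}\Big)
=(6.62+3.26\pi)\kappa\sqrt\tau\,[w]_T .
\]
Hence $[y]_T\le16.9\kappa[w]_T$. The operator $\Delta$ commutes with delays, so \eqref{split} gives
\[
[e]_T\le[e^0]_T+(16.9\kappa+\varepsilon)\rho\,[e]_T .
\]
The coefficient is less than one. Thus $[e]_T=O(\|\zeta(0)\|)$ uniformly in $T$.

Next write $y=(\int_0^\infty h)w+\int_0^\infty h(u)(w(\cdot-u)-w)du$. Then
\[
\|e\|_T\le\|e^0\|_T+(1+\kappa+\varepsilon)\rho\|e\|_T+\rho[e]_T\int_0^\infty\|h(u)\|_\infty\sqrt u\,du .
\]
The integral is finite and $(1+\kappa+\varepsilon)\rho<1$. Lemma \ref{ges} completes the proof. $\hfill\blacksquare$

\subsection{Time-Varying Interactions}
Without the coupled constraint, $\rho<1$ makes $\|e\|_\infty$ a Lyapunov function for all gains, whether or not $f$ depends on time. With the constraint, time dependence changes the order of the threshold.

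\begin{theorem}\label{th2}
(a) Let Assumption \ref{as} hold with $\rho\le1/(7\kappa\sqrt{\ln N})$, and let $\varepsilon<0.1$. Take any $q\in[0,1]^N\setminus\{0\}$ and any stubborn strategies for which $(x^*,\bar\mu)$ is constant in time. Then the equilibrium of \eqref{avg}, \eqref{net}, \eqref{lead} is globally exponentially stable.

(b) For all sufficiently large $N$ and every exact law, there are gains $q\in(0,1]^N$ and a quadratic game with smooth periodic coefficients such that the following hold. Assumption \ref{as} is satisfied with $c_i=1$ and $\rho\le41/\sqrt{\ln N}$, the equilibrium is unique and constant, and some solution of \eqref{avg} under that law diverges exponentially.
\end{theorem}

Part (b) uses a martingale whose increments are all small compared with its expected future maximum. Fix an integer $n\ge1$, and put $K=n^2$ and $\sigma_m=n/(2(n+m))$. Let $\theta_1,\dots,\theta_K$ be independent uniform angles, and define
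\[
P_{-1}=0,\qquad P_0=1,\qquad P_m=P_{m-1}(1+\sigma_m\cos\theta_m)\quad(1\le m\le K).
\]
Let $\E_m$ denote the average over $\theta_{m+1},\dots,\theta_K$.

\begin{lemma}\label{riesz}
For $0\le m\le K$, $\ |P_m-P_{m-1}|\le\dfrac{24}{n}\,\E_m\max_{m\le l\le K}P_l$.
\end{lemma}

Proof: The ratios $Z_l=P_l/P_m$, $l\ge m$, form a positive martingale independent of $\theta_1,\dots,\theta_m$, with $Z_m=1$ and $Z_l\le\frac32Z_{l-1}$. Let $Z^*=\max_lZ_l$. Stopping at the first passage above $r\ge1$ gives
\[
\E[Z_K;Z_K>r]\le\E[Z_K;Z^*>r]\le\tfrac32r\Pr(Z^*>r).
\]
Divide by $r$ and integrate over $r\ge1$ to get $\E[Z_K\ln Z_K]\le\frac32(\E Z^*-1)$.

The even part of $(1+u)\ln(1+u)$ is at least $u^2/2$ for $|u|<1$. By independence, $\E[Z_K\ln Z_K]\ge\frac14\sum_{l=m+1}^K\sigma_l^2$. Now $\sum_{l=m}^\infty\sigma_l^2\ge n\sigma_m/2$, while $\sigma_m^2\le\frac14$ and $\sum_{l>K}\sigma_l^2\le\frac14$. Hence
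\[
\E Z^*\ge1+\tfrac16\big(\tfrac12n\sigma_m-\tfrac12\big)\ge n\sigma_m/12 .
\]
Finally, $|P_m-P_{m-1}|\le2\sigma_mP_m$, also for $m=0$. $\hfill\blacksquare$

Proof of Theorem \ref{th2}(a): Number the players so that $q_ic_i$ is nonincreasing. Then $|g_i(\jj\omega)|$ is nonincreasing in $i$ at every frequency, so $|g_i|/\sum_l|g_l|\le1/i$. For $w\in L^2$, \eqref{lap}, \eqref{sector} and Jensen's inequality give
\[
|\hat p|^2\le2\kappa^2\sum_i\frac{|g_i|}{\sum_l|g_l|}|\hat w_i|^2\le2\kappa^2\sum_i\frac{|\hat w_i|^2}{i}.
\]
Put $W(t)=\|w(t)\|_\infty$. By Parseval's identity, $\|p\|_{L^2}\le\kappa\sqrt{2(1+\ln N)}\,\|W\|_{L^2}$.

Let $\mathcal M\phi(t)=\sup_{\tau>0}\tau^{-1}\int_{t-\tau}^t|\phi|$. The Hardy--Littlewood inequality \cite{HL} states that $\|\mathcal M\phi\|_{L^2}\le2\|\phi\|_{L^2}$. Each nonzero $g_i$ is the transform of a decreasing probability density on $[0,\infty)$, which is a mixture of uniform densities on intervals $[0,\tau]$. So \eqref{lap} gives
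\[
\|(h*w)(t)\|_\infty\le\mathcal M(W+|p|)(t).
\]
Applying this to $w$ truncated at time $T$, and using $N\ge2$, we obtain
\[
\|h*w\|_T\le2\big(1+\kappa\sqrt{2(1+\ln N)}\big)\|w\|_T\le6.83\kappa\sqrt{\ln N}\,\|w\|_T .
\]
Since $\|w\|_T\le\rho\|e\|_T$ and $(6.83\kappa\sqrt{\ln N}+\varepsilon)\rho<1$, the claim follows from \eqref{split} and Lemma \ref{ges}. $\hfill\blacksquare$

Proof of Theorem \ref{th2}(b): Let $n=\lfloor\sqrt{\log_2N-2}\rfloor$ and $\rho=49/n$. Then $N\ge2^{K+2}$, and $\rho\le41/\sqrt{\ln N}<1/2$ for large $N$.

\emph{Step 1: A feasible profile.} Split the players into groups $0,\dots,K+1$ of sizes
\[
N_0=N-2^{K+1},\qquad N_m=2^{K+1-m}\ \ (1\le m\le K),\qquad N_{K+1}=2 .
\]
Assign to the groups the following functions of $\theta$:
\[
y_0=-2^{K+1}/N_0,\qquad y_m=2P_{m-1}-P_m\ \ (1\le m\le K),\qquad y_{K+1}=P_K .
\]
Downward induction gives $\sum_{l>m}N_l=2^{K+1-m}$ and $\sum_{l>m}N_ly_l=2^{K+1-m}P_m$ for $0\le m\le K$. Consequently,
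\[
\sum_{l=0}^{K+1}N_ly_l=0,\qquad Y:=\max_l|y_l|\ge\max_mP_m\ge1 .
\]
For $m\le K$ we have $|y_m-P_m|\le2|P_m-P_{m-1}|$. Define the continuous function $\phi_m=(y_m-P_m)Y/\E_mY$. Lemma \ref{riesz} and the martingale property give
\begin{equation}\label{phi}
|\phi_m|\le\frac{48}{n}Y,\qquad \E_m[\phi_m+P_K]=y_m .
\end{equation}

\emph{Step 2: Realization in time.} For a large integer $\Lambda$, set $\theta_m(t)=\Lambda^{2m}t$ and $p(t)=P_K(\theta(t))$. Give group $m$ the gain $q_m=\Lambda^{2m+1}$. The gains are scaled down in Step 3.

The filter $q_m/(s+q_m)$ acts asymptotically as $\E_m$. Indeed, consider a character $\exp(\jj k^\top\theta(t))$ whose last nonzero index is $l$. Its frequency is $k_l\Lambda^{2l}(1+o(1))$. As $\Lambda\to\infty$, the filter multiplies it by a number tending to $1$ if $l\le m$ and to $0$ if $l>m$. Both the filter and $\E_m$ preserve constants and are contractions in the supremum norm. By density, the periodic response to $\phi(\theta(t))$ is $(\E_m\phi)(\theta(t))+o(1)$, uniformly in $t$, for every continuous $\phi$.

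For $m\le K$, let $v_m$ be the $2\pi$-periodic solution of
\[
\dot v_m/q_m+v_m-p=\phi_m(\theta(t)),
\]
and put $v_{K+1}=-\frac12\sum_{m\le K}N_mv_m$. By \eqref{phi}, $v_m=y_m(\theta(t))+o(1)$ for all $m\le K+1$. Moreover $\dot v_{K+1}=O(q_K)$, so $\dot v_{K+1}/q_{K+1}+v_{K+1}-p=o(1)$.

Let $v(t)\in\mathbb R^N$ assign $v_m(t)$ to every member of group $m$. Then $\one^\top v=0$. Each group has at least two members, and $Y\ge1$. So for a fixed large $\Lambda$, the signal
\begin{equation}\label{wdef}
w=Q^{-1}(\dot v+\beta v)+v-p\one
\end{equation}
with $\beta=0$ satisfies
\begin{equation}\label{strict}
|w_i(t)|<\rho\max_{j\ne i}|v_j(t)|\qquad\text{for all }i,t .
\end{equation}
By periodicity, \eqref{strict} survives small uniform perturbations. Replace $v$ and $p$ by Fej\'er means of high order, take a small $\beta>0$, and redefine $w$ by \eqref{wdef}. Now $v,p,w$ are trigonometric polynomials, and both $\one^\top v=0$ and \eqref{strict} still hold.

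\emph{Step 3: The given multiplier law.} The $k$th Fourier coefficients of $v,p,w$ solve \eqref{limit} with $C=I$, $B=0$ and $\lambda=\beta+\jj k$. The homogeneous equation has only the zero solution, as multiplication by $v^{\mathsf H}$ shows. Thus $\Pi(\beta+\jj k,0)$ is invertible.

For small $\delta>0$, solve \eqref{pencil} for each of the finitely many $k$. This gives a real trigonometric polynomial $v^\delta$ such that
\[
e(t)=\exp(\beta\delta t)\,v^\delta(\delta t)
\]
is a trajectory under the given law, with gains $\delta q$ and input $\exp(\beta\delta t)w(\delta t)$. Also $v^\delta\to v$ uniformly as $\delta\to0$. Fix $\delta$ so that $\delta q\in(0,1]^N$ and \eqref{strict} holds with $v^\delta$ in place of $v$.

Near any time, \eqref{strict} provides for each $i$ an index $j\ne i$ with $|w_i/v_j^\delta|<\rho$. Use $w_i/v_j^\delta$ as the only nonzero entry of row $i$, in column $j$. A partition of unity on the circle combines these rows into a smooth periodic matrix $B(t)$ with zero diagonal, $\|B(t)\|_\infty\le\rho$ and $Bv^\delta=w$.

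The game with $f(t,x)=d+B(\delta t)(x-d)$ has the constant equilibrium $(d,0)$, which is unique by Lemma \ref{exist}. The trajectory $e$ solves its closed loop. It diverges exponentially, since $v^\delta$ never vanishes by \eqref{strict}. $\hfill\blacksquare$

\begin{remark}
Apply part (b) to the law \eqref{net}, \eqref{lead} with $\varepsilon<0.1$. For large $N$, every frozen game in the example is globally exponentially stable by Theorem \ref{th1}. Yet no radially unbounded $C^1$ function is nonincreasing along all the frozen closed loops, since it would bound the periodic one too. So Theorem \ref{th1} cannot be proved with such a Lyapunov function chosen independently of $f$.
\end{remark}

\section{Special Cases}
\subsection{Quadratic Games with and without Stubborn Players}
Now let $f(x)=Bx+b$ with $\|B\|_\infty\le\rho$. This is the setting of Theorems 2 and 3 of \cite{XCW}. For $\omega\ge0$, the values $g_i(\jj\omega)$ lie on
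\[
\Gamma=\{1/(1+\jj\tau):0\le\tau\le\infty\},
\]
the lower semicircle with diameter $[0,1]$. Define the compact sets
\[
\mathcal T_\rho=\Big\{1+\sum_{n\ge1}t_n\gamma_1\cdots\gamma_n:\ \gamma_n\in\Gamma,\ t_n\in\mathbb R,\ |t_n|\le\kappa\rho^n\Big\},
\]
which increase with $\rho$, and put
\[
\rho^*=\rho^*(\kappa)=\sup\{\rho\in(0,1):\ \re(u\bar u')>0\ \text{for all }u,u'\in\mathcal T_\rho\}.
\]
In words, $\rho^*$ is the ratio at which $\mathcal T_\rho$ stops subtending an acute angle at the origin.

\begin{lemma}\label{bounds}
With $r_0=2\sqrt{\sqrt5-2}\approx0.9717$,
\[
\frac1{1+\sqrt2\kappa}\le\rho^*(\kappa)\le\frac{r_0}{r_0+\kappa}<\frac1{1+\kappa}.
\]
In particular, $\sqrt2-1\le\rho^*(1)<0.493$.
\end{lemma}

Proof: Let $r=\kappa\rho/(1-\rho)$. The set $\mathcal T_\rho$ lies in the disc $|u-1|\le r$, which subtends an acute angle if $r<1/\sqrt2$. Taking $\gamma_n=1$ for $n\ge2$ shows that $\mathcal T_\rho$ contains the semicircles $1-r\Gamma$ and $1+r\Gamma$. For $r<1$ these reach the arguments $\arcsin\frac r{2-r}$ and $-\arcsin\frac r{2+r}$. The two differ by $\pi/2$ when $(\frac r{2-r})^2+(\frac r{2+r})^2=1$. This is the equation $r^4+16r^2=16$, whose positive root is $r_0$. $\hfill\blacksquare$

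\begin{theorem}\label{th3}
Consider time-invariant quadratic games satisfying Assumption \ref{as}.

(a) If $\rho<\rho^*$, there is $\varepsilon_0(N,\kappa,\rho)>0$ with the following property. For $\varepsilon<\varepsilon_0$, the equilibrium of \eqref{avg}, \eqref{net}, \eqref{lead} is globally exponentially stable for every such game, every $q\in[0,1]^N\setminus\{0\}$ and all stubborn strategies.

(b) If $\rho>\rho^*$, then for all large $N$ there are such a game, with a unique equilibrium, and a positive vector $q$ with the following property. For every exact law and all sufficiently small $\delta>0$, the closed-loop matrix with gains $\delta q$ is nonsingular and has an eigenvalue with positive real part.
\end{theorem}

Proof: (a) Regard \eqref{H} as a function of $g\in\Gamma^N$ and $c\in[1,\kappa]^N$, with $H=0$ at $g=0$. It is continuous by \eqref{sector}. We claim that $I-HB$ is invertible.

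Suppose $e=HBe$ with $e\ne0$. Then $\one^\top e=0$ and $e_i=g_i((Be)_i+p/c_i)$ for some $p\in\mathbb C$. If $p=0$, then $\|e\|_\infty\le\rho\|e\|_\infty$, which is impossible. Scale so that $p=1$. Then $e_i=g_iu_i/c_i$, where
\[
u_i=1+c_i\sum_{n\ge1}\big((B\diag(g))^nC^{-1}\one\big)_i .
\]
Write $B_{ij}=\rho S_{ij}s_{ij}$, with $S$ stochastic and $s_{ij}\in[-1,1]$. For the Markov chain $i_0=i,i_1,\dots$ with transition matrix $S$,
\[
u_i=\E\Big[1+\sum_{n\ge1}\rho^n\frac{c_i}{c_{i_n}}s_{i_0i_1}\cdots s_{i_{n-1}i_n}\,g_{i_1}\cdots g_{i_n}\Big].
\]
So each $u_i$ is an average of points of $\mathcal T_\rho$. It follows that $\re u_i>0$ and $\re(u_i\bar u_j)>0$ for all $i,j$. The arguments of the $u_i$ thus lie in an interval of length less than $\pi/2$. The nonzero $e_i$ then lie in a sector of opening less than $\pi$, which contradicts $\one^\top e=0$. This proves the claim.

By compactness, $(I-HB)^{-1}$ is bounded uniformly in $g$, $c$ and $B$. By Lemma \ref{real}, for small $\varepsilon$ the matrix $I-\tau\tilde H(\jj\omega)B$ is invertible for all $\tau\in[0,1]$ and $\omega\ge0$. Hence the closed loop with $w=\tau Be$ never has an eigenvalue on the imaginary axis. It is stable at $\tau=0$, and therefore at $\tau=1$.

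(b) By Lemma \ref{bounds} we may decrease $\rho$ so that $\rho^*<\rho<1/(1+\kappa)$. Then Lemma \ref{exist} applies, and $\mathcal T_\rho$ lies in the disc $|u-1|<1$.

Choose $\rho'\in(\rho^*,\rho)$ and $u,u'\in\mathcal T_{\rho'}$ with $\re(u\bar u')\le0$. Their arguments have opposite signs. Multiplying $u-1$ and $u'-1$ by $\rho/\rho'$ keeps the points in $\mathcal T_\rho$ and widens the angle, so now $\re(u\bar u')<0$. This inequality persists if we truncate both series late enough and move the $\gamma_n$ slightly off the endpoints of $\Gamma$. As $\re(u\bar u')$ is affine in each remaining $t_n$, we may also take $t_n=\pm\kappa\rho^n$. Label the points so that $\arg u-\arg u'>\pi/2$.

We build the game through the vector $v(\lambda)=(\lambda Q^{-1}+C(I-B))^{-1}\one$. It is analytic for $\re\lambda\ge0$ and satisfies
\[
v_i=g_i\big(1/c_i+(Bv)_i\big).
\]
If the series for $u$ has $n$ terms, introduce a chain of $n$ players with $c_l=1$, $f_l=\pm\rho x_{l+1}$ for $l<n$, and $f_n=0$. Choose their gains so that $g_l(\jj)=\gamma_l$. A \emph{follower} of this chain has curvature $\kappa$ and $f_i=\pm\rho x_1$. With suitable signs, its component is $v_i(\jj)=g_i(\jj)u/\kappa$. Introduce a second chain and a second type of follower for $u'$, and a third type of follower with curvature $\kappa$ and $f_i=0$.

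The gain of a follower sets $\arg g_i(\jj)$ to any value in $(-\pi/2,0)$. So the three types can be given components $v^{(1)},v^{(2)},v^{(3)}$ whose arguments at $\lambda=\jj$ are arbitrarily close to
\[
\arg u,\qquad \arg u'-\pi/2,\qquad -\pi/4 .
\]
The gaps between consecutive directions are all less than $\pi$. Hence $0$ is interior to the convex hull of the three values. This remains true at some $\lambda_0$ near $\jj$ with $\re\lambda_0>0$. Choose weights $m_l>0$ with sum one such that $\Phi=\sum_lm_lv^{(l)}$ vanishes at $\lambda_0$. The function $\Phi$ is not identically zero, because $\lambda\Phi(\lambda)$ has a positive limit at infinity.

Keep the chains fixed, and fill the game with followers in proportions tending to $m_1,m_2,m_3$. Followers do not appear in any $f_i$, so their number does not affect the components of $v$. Thus $\one^\top v/N\to\Phi$ locally uniformly. By Hurwitz's theorem, for large $N$ the function $\one^\top v$ has a zero $\lambda_1$ with $\re\lambda_1>0$.

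Therefore \eqref{limit} with $\hat w=0$ has a nonzero solution at $\lambda_1$, and $\det\Pi(\lambda_1,0)=0$. Uniqueness of the equilibrium gives $\det\Pi(0,\delta)=\det\Pi(0,0)\ne0$. By Hurwitz's theorem again, $\det\Pi(\cdot,\delta)$ has a zero $\lambda$ near $\lambda_1$ for all small $\delta$. Then $\delta\lambda$ is the required eigenvalue. $\hfill\blacksquare$

\begin{remark}
For $\rho^*<\rho<1/(1+\kappa)$, every game has a unique equilibrium for every proper subset of stubborn players. Amplitude-independent stability is nevertheless impossible for some of these games, even with an exact law designed from full knowledge of the costs.
\end{remark}

\subsection{Quadratic Games with Dither}
Theorem \ref{th3} transfers locally to \eqref{esc}, with the multiplier law driven by $\hat x$. Let $\omega_i=\omega\bar\omega_i$, where the $\bar\omega_i$ are distinct positive integers. Distinct sinusoids are orthogonal and products of three sines are odd, so the average is exactly \eqref{avg}.

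We use the periodic averaging theorem \cite[Theorems 11.5 and 11.6]{Ver}. An equilibrium of the average system with nonsingular Jacobian yields, for large $\omega$, a nearby periodic solution. That solution is asymptotically stable if the Jacobian is Hurwitz, and unstable if it has an eigenvalue with positive real part. Thus, for a fixed game, law and gains and large $\omega$, the periodic solution near the equilibrium is asymptotically stable in case (a) and unstable in case (b).

\section{Examples}
The first example shows that some restriction beyond $\rho<1$ is unavoidable. Let $N=6$, $c_i=1$ and
\[
f_1=\tfrac34x_2,\qquad f_2=\tfrac34x_1,\qquad f_3=\dots=f_6=-\tfrac34x_1 .
\]
Here $\rho=3/4$. Stationarity gives $x^*=\bar\mu(-4,-4,2,2,2,2)^\top$, whose entries sum to zero. So \eqref{kkt} has no solution if $\one^\top d\ne0$.

The gain conditions of \cite[Theorem 2]{XCW} do not exclude this game, since they hold once all costs are multiplied by a large constant and $\alpha$ is large. That theorem therefore cannot hold as stated. Its proof uses $\mu^\top L\mu\ge\lambda_2\|\mu\|^2$, which fails in the direction $\one$.

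The second example compares our conditions with monotonicity. Let $c_i=1$, $f_1=0$ and $f_i=\rho x_1$ for $i\ge2$. The pseudo-gradient is monotone exactly when $\rho\le2/\sqrt{N-1}$. For $N=10^6$, monotonicity thus covers the class of Assumption \ref{as} at most up to $\rho\approx0.002$. For the same $N$ and $\kappa=1$, Theorem \ref{th2} allows $\rho=0.038$ for time-varying interactions, Theorem \ref{th1} allows $0.058$ for nonlinear time-invariant ones, and Theorem \ref{th3} allows $0.41$ for quadratic games.

\section{Conclusions}
For averaged GNE seeking with one equality constraint, arbitrary constant amplitudes and an exact multiplier law, the admissible dominance ratio depends on whether the interactions vary in time. For fixed $\kappa$, the threshold uniform in $N$ equals $\rho^*$ for quadratic games and lies between $1/(17\kappa)$ and $\rho^*$ for nonlinear time-invariant interactions. For time-varying interactions with a constant equilibrium it has order $1/\sqrt{\log N}$.

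The constants in Theorems \ref{th1} and \ref{th2} are not optimized, and Theorem \ref{th2}(b) is informative only for extremely large $N$. We have not treated local constraints, time-varying multiplier laws, or the adaptation of the amplitudes. Amplitude adaptation of the type used in \cite{XCW} is known to be able to stall away from the optimum even for one player \cite{AG}. It would be interesting to combine \eqref{lead} with the unbiased dither design of \cite{YDK}.

\begin{thebibliography}{99}
\bibitem{BG} M. Bianchi and S. Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' \emph{Automatica}, vol. 129, 2021.
\bibitem{KG} S. Krila\v{s}evi\'c and S. Grammatico, ``Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control,'' \emph{Automatica}, vol. 133, 2021.
\bibitem{TK} T. Tatarenko and M. Kamgarpour, ``Convergence rate of payoff-based generalized Nash equilibrium learning,'' arXiv:2411.08595, 2024.
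\bibitem{FKB} P. Frihauf, M. Krsti\'c, and T. Ba\c{s}ar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 5, 2012.
\bibitem{PO} F. Parise and A. Ozdaglar, ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' \emph{Games Econ. Behav.}, vol. 114, 2019.
\bibitem{TH} T. Tatarenko and L. Wey Hacker, ``Learning generalized Nash equilibria in non-monotone games with quadratic costs,'' arXiv:2512.18330, 2025.
\bibitem{XCW} F. Xiao, X. Cai, and B. Wei, ``A distributed generalized Nash equilibrium seeking algorithm based on extremum seeking control,'' arXiv:2201.11003, 2022.
\bibitem{CM} P. J. Campo and M. Morari, ``Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 5, 1994.
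\bibitem{YHYF} S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, ``Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions,'' \emph{Automatica}, vol. 112, 2020.
\bibitem{Lun} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.
\bibitem{HL} G. H. Hardy and J. E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol. 54, 1930.
\bibitem{Gun} R. F. Gundy, ``On the class $L\log L$, martingales, and singular integrals,'' \emph{Studia Math.}, vol. 33, 1969.
\bibitem{Ver} F. Verhulst, \emph{Nonlinear Differential Equations and Dynamical Systems}, 2nd ed. Springer, 1996.
\bibitem{AG} K. T. Atta and M. Guay, ``Comment on `On stability and application of extremum seeking control without steady-state oscillation','' \emph{Automatica}, vol. 103, 2019.
\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300, 2024.
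\end{thebibliography}

\end{document}
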